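# Graph Reconstruction and Label Recovery via Regular Partition: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular partition summarizes a large graph by a small table of edge densities. Xu, Ni and Zhu (2020) state two main theorems on what this table retains. The first says that a random blow-up of a regular partition of a sample is close to the whole graph in cut distance. The second says that a regular partition of a separable stochastic block model yields a consistent test for community labels. We give short, self-contained proofs of both. For the first, we replace the usual regularity iteration and cut-norm sampling argument by a variance calculation and a count of four-cycles. We obtain the stated error $\epsilon$, and the sample need not be a fixed fraction of the graph. For the second, concentration of degrees is the only probabilistic input, and the conclusion holds for all vertices and all admissible partitions simultaneously.

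## 1 Introduction

A basic question about a summary of relational data is how much of the data can be recovered from it. For dense graphs, the classical summary is the regular partition of Szemerédi (1978). Its use in clustering has been studied by Sperotto and Pelillo (2007) and Sárközy et al. (2012), and its connection with block models by Reittu et al. (2017). Xu, Ni and Zhu (2020), abbreviated XNZ below, designate two main results in this direction: reconstruction of a graph from a sample (their Theorem 1) and recovery of community labels (their Theorem 2).

XNZ approach reconstruction by comparing four partitions on three graphs. Their statement has error $\epsilon$, while their final estimate exceeds $12\epsilon$ and grows with the ratio of the graph size to the sample size.

The shortest route we know in the literature is to apply the second sampling lemma of Borgs et al. (2008) twice; see Lovász (2012, Chapter 10). That lemma, however, contains the difficulty. Its standard proof has three main ingredients:

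1. the weak regularity lemma, proved by iteration (Frieze and Kannan, 1999);
2. a bound on the cut norm of a random submatrix (Alon et al., 2003);
3. an exponential tail bound and a union bound over all cuts, to handle the random edges.

The second is the hardest, since the maximizing cut depends on the sample. Later treatments of this obstacle use tools from geometric functional analysis (Rudelson and Vershynin, 2007) or, for Max-Cut, minimax and contraction arguments (Bender and Krauthgamer, 2026).

In this paper, we dispense with all three ingredients by measuring the error in the four-cycle norm. One variance calculation produces a step-function approximation in this norm. The fourth power of the norm is an average over four vertices, so one expectation then handles both the sampled vertices and the random edges. No regularity, sampling or counting lemma is assumed. The resulting sampling rate is $(\log N)^{-1/4}$, weaker than the $(\log N)^{-1/2}$ of Borgs et al., but the theorem of XNZ needs only convergence.

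The ideas behind this argument have precedents:

- Four-cycles measure quasirandomness in Chung et al. (1989). The four-cycle norm is compared with the cut norm in Borgs et al. (2008, Section 7.1).
- The calculation of expected subgraph densities in a sample is standard (Lovász and Szegedy, 2006).
- Partitions by random neighborhoods appear in Ishigami (2009) and Tao (2009). The link between codegrees and weak regularity appears in Lovász and Szegedy (2007).
- The closest precedent for Lemma 1 is the column-sampling argument of Drineas et al. (2006), which bounds a projection error for a matrix $A$ by the error in estimating $AA^{\mathsf T}$.

Our contribution to the sampling step is to combine these ideas into a direct proof.

Section 2 proves the reconstruction theorem. Section 3, which is independent of it apart from notation, proves the label recovery theorem. Section 4 concludes.

## 2 Encoding a Dense Graph from a Sample

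In this section, we fix the definitions, prove a sampling estimate (Lemmas 1 and 2), and bound the error of a regular partition (Lemma 3). The theorem then follows from the triangle inequality.

For vertex sets $A,B$, let $e(A,B)$ count the adjacent ordered pairs in $A\times B$, and put $d(A,B):=e(A,B)/(|A||B|)$. Fix $0<\epsilon<1$. A pair $(X,Y)$ is *$\epsilon$-regular* if
$$|d(A,B)-d(X,Y)|\le\epsilon\quad\text{whenever } A\subset X,\ B\subset Y,\ |A|>\epsilon|X|,\ |B|>\epsilon|Y|.$$
A partition into $q$ parts, with sizes differing by at most one, is *$\epsilon$-regular* if at most $\epsilon q^2$ of its $q^2$ ordered pairs are irregular. This is how pairs are counted in the proofs of XNZ. Remark 2 covers other conventions.

Given a graph $G$ on $n$ vertices, the procedure has three steps.

- Sample $N$ vertices uniformly, with or without replacement, where $4\le N\le n$. Let $G^s$ be the induced graph.
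- Choose an $\epsilon$-regular partition $\{Q_i\}_{i=1}^q$ of $G^s$, depending on the sample in any way.
- Form $\tilde G$ on $n$ vertices. Each vertex independently receives label $i$ with probability $|Q_i|/N$. Given the labels, vertices labeled $i,j$ are joined independently with probability $d(Q_i,Q_j)$.

A *kernel* here is a real function on $[0,1]^2$ that is constant on the cells of some finite grid. A *graphon* is a symmetric kernel with values in $[0,1]$. We regard an $N\times N$ matrix as a kernel by giving each index an interval of length $1/N$, and we identify a graph with its adjacency matrix. Let $W^s$ be the graphon obtained by averaging $G^s$ over each block $Q_i\times Q_j$. The cut norm and cut distance are
$$\|U\|_\Box:=\sup_{S,T\subset[0,1]}\Big|\int_{S\times T}U\Big|,\qquad \delta_\Box(U,W):=\inf_\phi\|U-W^\phi\|_\Box,$$
where $W^\phi(x,y):=W(\phi(x),\phi(y))$ and $\phi$ ranges over measure-preserving bijections of $[0,1]$.

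A kernel is also a finite-rank operator on $L^2[0,1]$, and products such as $UU^*$ and $W^2$ denote operator products. Write $\|U\|_2$ for the $L^2$ norm of the kernel and $\|U\|_{S_4}:=\|UU^*\|_2^{1/2}$. These are the $\ell^2$ and $\ell^4$ norms of the singular values. We use the standard matrix facts that both are norms, are invariant under adjoints, and do not increase on multiplication by an orthogonal projection. For symmetric $U$,
$$\|U\|_\Box^4\le\|U\|_{\rm op}^4\le\|U\|_{S_4}^4=\int U(x_1,x_2)U(x_2,x_3)U(x_3,x_4)U(x_4,x_1)\,dx. \tag{1}$$

**Lemma 1.** *For every graphon $W$ and integer $m\ge1$, there is a partition of $[0,1]$ into at most $2^m$ classes such that the block average $F$ of $W$ satisfies $\|W-F\|_{S_4}^4\le 4/m$.*

*Proof.* Take independent uniform points $(z_i,t_i)\in[0,1]^2$, $i\in[m]$, and set
$$S_i:=\{x:W(x,z_i)>t_i\},\qquad K(x,y):=\frac1m\sum_{i=1}^m\mathbb 1_{S_i}(x)\,W(z_i,y).$$
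Each $K(x,y)$ is an average of $m$ independent $[0,1]$-valued variables with mean $\int W(x,z)W(z,y)\,dz$. Its variance is at most $1/(4m)$, so we can fix an outcome with $\|W^2-K\|_2^2\le1/(4m)$.

Let $P$ be the orthogonal projection that averages over the classes of the partition generated by $S_1,\dots,S_m$, and let $\Pi:=I-P$. Since $\Pi\mathbb 1_{S_i}=0$, we have $\Pi K=0$. Therefore
$$\|\Pi W\|_{S_4}^4=\|\Pi W^2\Pi\|_2^2=\|\Pi(W^2-K)\Pi\|_2^2\le\frac1{4m}.$$
Finally, $F=PWP$, and each term of $W-F=\Pi W+P(\Pi W)^*$ has $S_4$ norm at most $\|\Pi W\|_{S_4}$. □

One definition covers both random steps of the procedure. Let $X_1,\dots,X_N$ each be uniform on $[0,1]$, and suppose that the joint law of any four is within total variation distance $6/N$ of the uniform law on $[0,1]^4$. Given these points, join each pair $i<j$ independently with probability $W(X_i,X_j)$. Call the resulting graph an *$N$-sample of $W$*.

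Independent points satisfy this condition. Thus, given $W^s$, the graph $\tilde G$ is an $n$-sample of $W^s$, and sampling with replacement gives an $N$-sample of $G$. Sampling without replacement does too. Indeed, take $X_i$ uniform in the interval of the $i$th sampled vertex. Any four such points have the law of independent uniform points conditioned to lie in distinct intervals, an event of probability at least $1-6/n\ge1-6/N$.

**Lemma 2.** *There is an absolute constant $C$ such that every $N$-sample $H$ of every graphon $W$ satisfies*
$$\mathbb E\,\delta_\Box(W,H)\le C(\log N)^{-1/4}.$$

*Proof.* Take $F$ from Lemma 1. Let $F_X$ be the matrix $(F(X_i,X_j))_{i,j}$ and let $M:=H-F_X$, whose entries lie in $[-1,1]$. By (1),
$$\|M\|_{S_4}^4=N^{-4}\sum_{a,b,c,d}M_{ab}M_{bc}M_{cd}M_{da}.$$
Tuples with a repeated index contribute at most $6/N$. For distinct indices, the four factors are independent given the points, and $M_{ab}$ has conditional mean $(W-F)(X_a,X_b)$. The expected product is therefore within $12/N$ of $\|W-F\|_{S_4}^4$. Hence
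$$\mathbb E\|M\|_{S_4}^4\le\frac4m+\frac{18}N.$$

The graphons $F$ and $F_X$ have the same table of values. A class $J$ has measure $\lambda_J$ in the former and $\nu_J:=|\{i:X_i\in J\}|/N$ in the latter. Overlay them so that the classes agree outside a set of measure $\frac12\sum_J|\nu_J-\lambda_J|$. This gives $\delta_\Box(F,F_X)\le\sum_J|\nu_J-\lambda_J|$. Moreover, $\mathbb E\nu_J=\lambda_J$ and $\mathbb E\nu_J^2\le 1/N+\lambda_J^2+6/N$, so $\mathbb E|\nu_J-\lambda_J|\le\sqrt{7/N}$.

Passing from $W$ to $F$, then to $F_X$, then to $H$, and using (1) and Jensen's inequality, we get
$$\mathbb E\,\delta_\Box(W,H)\le\Big(\frac4m\Big)^{1/4}+2^m\sqrt{\frac7N}+\Big(\frac4m+\frac{18}N\Big)^{1/4}.$$
Take $m=\lceil\frac14\log_2N\rceil$. □

It remains to bound $\|G^s-W^s\|_\Box$. The definition of regularity immediately gives $O(\epsilon)$, which proves the theorem up to a constant factor. The next lemma serves only to reach the stated constant $1$.

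**Lemma 3.** *With $h:=\lfloor N/q\rfloor$, we have $\|G^s-W^s\|_\Box\le\epsilon-\epsilon^2/4+3/h$.*

*Proof.* Fix a pair of parts $(X,Y)$ with density $d$. For a rectangle $R=A\times B\subset X\times Y$, put
$$\mu(R):=\frac{|A||B|}{|X||Y|},\qquad D(R):=\frac{e(A,B)-d|A||B|}{|X||Y|}.$$
Since $e(A,B)\le|A||B|$,
$$D(R)\le(1-d)\frac{e(A,B)}{|X||Y|}\le(1-d)d\le\frac14. \tag{2}$$

Suppose that the pair is regular, and let $\theta:=(1+\epsilon)^2/4\le1$. If $|A|>\epsilon|X|$ and $|B|>\epsilon|Y|$, then $D(R)\le\epsilon\mu(R)$. Otherwise, say $|A|\le\epsilon|X|$, and enlarge $A$ to a set $A'\subset X$ of size $\lfloor\epsilon|X|\rfloor+1$. Then $e(A,B)\le e(A',Y)\le(d+\epsilon)|A'||Y|$, so (2) gives
$$D(R)\le(1-d)(d+\epsilon)(\epsilon+1/h)\le\theta\epsilon+1/h.$$
Exchanging zeros and ones in the block gives the same bounds for $-D$. Thus $|D(R)|\le1/4$ on every pair, and $|D(R)|\le\epsilon\max\{\mu(R),\theta\}+1/h$ on a regular pair.

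The complement of $R$ in $X\times Y$ is a disjoint union of two rectangles $R',R''$. The three values of $D$ sum to $0$, and those of $\mu$ sum to $1$. On a regular pair, it follows that
$$2|D(R)|\le|D(R)|+|D(R')|+|D(R'')|\le(1+2\theta)\epsilon+3/h.$$
So $|D(R)|\le\kappa+2/h$ there, where $\kappa:=\min\{(\frac12+\theta)\epsilon,\frac14\}$.

The irregular blocks have total area $\rho\le\epsilon(1+1/h)^2\le\epsilon+3/h$. By bilinearity, the cut norm is attained on sets of whole vertices. Summing over blocks gives
$$\|G^s-W^s\|_\Box\le\kappa+\rho\Big(\frac14-\kappa\Big)+\frac2h\le(1-\epsilon)\kappa+\frac\epsilon4+\frac3h.$$
The claim follows from $(1-\epsilon)(\frac12+\theta)=(3-\epsilon-\epsilon^2-\epsilon^3)/4$. □

**Theorem 1.** *Let $G$ be any graph, and let $\tilde G$ be obtained by the procedure above, with parts of size at least $24/\epsilon^2$. With probability at least $1-32C\epsilon^{-2}(\log N)^{-1/4}$,*
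$$\delta_\Box(G,\tilde G)<\epsilon-\epsilon^2/16<\epsilon.$$

*Proof.* Put $Z:=\delta_\Box(G,G^s)+\delta_\Box(W^s,\tilde G)$. Lemma 3 and the triangle inequality give $\delta_\Box(G,\tilde G)\le\epsilon-\epsilon^2/8+Z$. Apply Lemma 2 to both terms of $Z$, conditioning on $W^s$ for the second. Since $n\ge N$, we get $\mathbb EZ\le2C(\log N)^{-1/4}$. Markov's inequality for the event $Z\ge\epsilon^2/16$ finishes the proof. □

In the setting of XNZ, the partition comes from Szemerédi's lemma, so $q$ is bounded, and their sample-size hypothesis implies $N\ge\epsilon n$. The condition on part sizes is then automatic for large $n$, and the probability tends to $1$. This is their Theorem 1. The same conclusion now holds whenever $N\to\infty$, however slowly.

**Remark 1.** XNZ also phrase the conclusion in terms of sets $\tilde A,\tilde B$ corresponding to given $A,B\subset V(G)$. To obtain these, fix an overlay with error below $\epsilon-\epsilon^2/16$. The images of $A,B$ cover fractions $a_u,b_u$ of the interval of each vertex $u$ of $\tilde G$. Put $u$ in $\tilde A$ with probability $a_u$ and in $\tilde B$ with probability $b_u$, all independently. The two sizes have variance at most $n$, and the edge count has variance at most $2n^3$. For large $n$, Chebyshev's inequality gives an outcome with sizes $|A|+O(\sqrt n)$ and $|B|+O(\sqrt n)$, and with $|e_G(A,B)-e_{\tilde G}(\tilde A,\tilde B)|<\epsilon n^2$.

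**Remark 2.** Take an arbitrary partition of $G^s$, with no condition on its sizes, and let $\rho$ be the total area of its irregular blocks. The trivial bound $|D|\le\epsilon$ on regular pairs and the bound $|D|\le1/4$ on the others give $\delta_\Box(G,\tilde G)\le\epsilon+\rho/4+Z$, with the same bound on $\mathbb EZ$. This covers conventions that count unordered pairs or exempt diagonal pairs.

## 3 Label Recovery via Regular Partitions

In this section, we show that every part of a partition without irregular pairs is dominated by one community, and we deduce that the label test of XNZ is consistent. The parts depend on the edges, so the law of large numbers cannot be applied to them directly. We instead sum the regularity inequalities over all parts. This leaves only degrees into the true communities.

**Definition 1 (Symmetric stochastic block model).** *Fix $k\ge2$ and a symmetric matrix $W\in[0,1]^{k\times k}$. Each vertex $v$ receives an independent uniform label $x_v\in[k]$. Given the labels, distinct vertices $u,v$ are joined independently with probability $W_{x_ux_v}$.*

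**Definition 2 (Separability).** *The model is $2\epsilon$-separable if, for all $a\ne b$, there is $l\notin\{a,b\}$ with $\frac1k|W_{al}-W_{bl}|>2\epsilon$.*

Separability forces $k\ge3$ and $k\epsilon<1/2$. We assume it from now on, keep $k,W,\epsilon$ fixed, and let $n\to\infty$.

Generate $n$ training vertices and one further test vertex. Let $V_l$ be the set of training vertices with label $l$. Call a partition of the training vertices *admissible* if all its ordered pairs of parts are $\epsilon$-regular. The number and sizes of the parts are unrestricted.

The size $|V_l|$ is binomial, and so is $e(\{v\},V_l)$ given $x_v$. Hoeffding's inequality states that a binomial variable with at most $n$ trials deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/n}$. By a union bound, with probability tending to $1$,
$$\Big||V_l|-\frac nk\Big|\le n^{2/3},\qquad\Big|e(\{v\},V_l)-\frac nkW_{x_vl}\Big|\le n^{2/3}\tag{3}$$
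for all $l$ and all $n+1$ vertices $v$. The rest of the argument is deterministic, and its error terms are uniform in the vertex and the partition.

**Lemma 4.** *Suppose that (3) holds and $n$ is large. For each part $P$ of an admissible partition, exactly one community contains more than $\epsilon|P|/2$ vertices of $P$.*

*Proof.* At least one does, since $k\epsilon/2<1$. Suppose that two do. Choose $A\subset P\cap V_a$ and $B\subset P\cap V_b$, with $a\neq b$, of the same size $r>\epsilon|P|/2$. Choose $T\subset P\setminus(A\cup B)$ of size $\min\{r,|P|-2r\}$. Then $A\cup T$ and $B\cup T$ both have size $\min\{2r,|P|-r\}$, which exceeds $\epsilon|P|$ and is at most $2r$.

Fix $l$. For each part $P'$, the set $L:=P'\cap V_l$ satisfies
$$|e(A,L)-e(B,L)|\le\epsilon r\,(|P'|+3|L|).\tag{4}$$
Indeed, if $|L|\le\epsilon|P'|$, the left side is at most $r|L|\le\epsilon r|P'|$. Otherwise, write it as $|e(A\cup T,L)-e(B\cup T,L)|$. By regularity of $(P,P')$, this is at most $2\epsilon\cdot2r|L|$, which gives (4).

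Sum (4) over $P'$, divide by $rn/k$, and use (3). We obtain
$$|W_{al}-W_{bl}|\le(k+3)\epsilon+o(1)\le2k\epsilon+o(1)$$
for every $l$. For large $n$, this contradicts separability. □

Let $\tilde V_i$ be the union of the parts whose distinguished community is $V_i$. That community fills more than three quarters of each such part, so it is also the unique one with share greater than $\epsilon$. Hence the $\tilde V_i$ are exactly the recovered communities defined by XNZ. As in their theorem, the test takes these sets and $W$ as given.

**Theorem 2.** *In a $2\epsilon$-separable symmetric stochastic block model, the following holds with probability tending to $1$. For every admissible partition, every training or test vertex $v$, and every $j\in[k]$,*
$$\prod_{i=1}^k\mathbb 1_{\{|d(\{v\},\tilde V_i)-W_{ji}|<k\epsilon\}}=\mathbb 1_{\{x_v=j\}}.$$
*In particular, the left side is a consistent estimator of the label indicator.*

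*Proof.* Assume (3), let $n$ be large, and fix $i$. Put $t:=|\tilde V_i|$, $y:=|\tilde V_i\setminus V_i|$ and $z:=|V_i\setminus\tilde V_i|$. Lemma 4 gives $y\le k\epsilon t/2$ and $z\le\epsilon n/2$. Since $k\epsilon<1/2$,
$$t\ge|V_i|-z\ge\frac{3n}{4k}-o(n)\ge\frac{2n}{3k}.$$
Consequently, $\max\{y,z\}\le\frac34k\epsilon t$.

Let $w:=W_{x_vi}$. By (3), $e(\{v\},V_i)-w|V_i|=o(n)$. Replacing $V_i$ by $\tilde V_i$ raises this quantity by at most $(1-w)y+wz$ and lowers it by at most $wy+(1-w)z$. Both bounds are at most $\max\{y,z\}$. Dividing by $t$, we get
$$|d(\{v\},\tilde V_i)-W_{x_vi}|\le\tfrac34k\epsilon+o(1)<k\epsilon.$$
Thus the product is $1$ when $j=x_v$. When $j\ne x_v$, separability gives an index $i$ with $|W_{x_vi}-W_{ji}|>2k\epsilon$, and the corresponding factor is $0$. □

**Remark 3.** As in the proof of XNZ, admissibility includes the pairs $(P,P)$. If these are exempted, some condition on the parts is necessary, as the one-part partition shows. It suffices that the largest part has size $o(n)$, because the term $P'=P$ in Lemma 4 then contributes at most $r|P|=o(rn)$.

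## 4 Conclusion

In Section 2, we proved the reconstruction theorem with error $\epsilon$ and with a sample size that does not depend on the size of the graph. The simplification comes from constructing the auxiliary partition directly in the four-cycle norm, which passes to a sample by linearity of expectation.

In Section 3, we reduced label recovery to the degree estimates (3) and the deterministic inequality (4). Since (3) does not involve the partition, the test is correct for all vertices at once, however the admissible partition was chosen.

## References

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski (2003). Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* **67**:212–243.

I. Bender and R. Krauthgamer (2026). Optimal sample complexity for Max-Cut. *arXiv:2611.03205*.

C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi (2008). Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing. *Adv. Math.* **219**:1801–1851.

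F. R. K. Chung, R. L. Graham, and R. M. Wilson (1989). Quasi-random graphs. *Combinatorica* **9**:345–362.

P. Drineas, R. Kannan, and M. W. Mahoney (2006). Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM J. Comput.* **36**:158–183.

A. Frieze and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* **19**:175–220.

Y. Ishigami (2009). A simple regularization of graphs. *arXiv:0904.4927*.

L. Lovász (2012). *Large Networks and Graph Limits*. AMS Colloquium Publications **60**.

L. Lovász and B. Szegedy (2006). Limits of dense graph sequences. *J. Combin. Theory Ser. B* **96**:933–957.

L. Lovász and B. Szegedy (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* **17**:252–270.

H. Reittu, F. Bazsó, and I. Norros (2017). Regular decomposition: an information and graph theoretic approach to stochastic block models. *arXiv:1704.07114*.

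M. Rudelson and R. Vershynin (2007). Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* **54**(4), Article 21.

G. N. Sárközy, F. Song, E. Szemerédi, and S. Trivedi (2012). A practical regularity partitioning algorithm and its applications in clustering. *arXiv:1209.6540*.

A. Sperotto and M. Pelillo (2007). Szemerédi's regularity lemma and its applications to pairwise clustering and segmentation. *Proc. EMMCVPR*:13–27.

E. Szemerédi (1978). Regular partitions of graphs. *Colloq. Internat. CNRS* **260**:399–401.

T. Tao (2009). Szemerédi's regularity lemma via random partitions. Blog post, *What's new*.

S. Xu, Y. Ni, and Q. Zhu (2020). Feature extraction and link prediction via regular partition. Manuscript, October 2020.
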